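# Sparsity and Saturation of Optimal L₂–norm Empirical Importance Weights for a Sampled Target

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal $L_2$–norm empirical importance weights reweight $n$ proposal samples so that their distribution function best matches that of $m$ target samples. This work determines how many proposal samples these weights use. The setting is dimension $d\ge2$, with independent samples from positive Hölder continuous densities on the unit cube. When $n/m\to\alpha\in(0,\infty)$, the number of nonzero weights, the effective sample size and the optimal distance have explicit asymptotics. For equal distributions and $n=m$, the limiting fraction of nonzero weights is 65.7% in every such dimension. For large $\alpha$, about $4m\log\alpha$ weights are nonzero and the effective sample size is about $2m\log\alpha$. Further proposal samples help remarkably little: the optimal distance is $m^{-1+o(1)}$ throughout $m\le n\le m^d$. When $n\ge m^{d+c}$ for a fixed $c>0$, the distance has exact order $(mn^{1/d})^{-1/2}$ and the effective sample size falls back to $O(m)$. All limits hold in probability.

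**Keywords** change of measure · importance weight · quadratic program · active set · effective sample size · cavity method

## 1 Introduction

Suppose an expensive model has been evaluated on samples from a *proposal distribution*, and its statistics are wanted under a *target distribution*. Often neither density is known and only the two samples are available. Amaral et al. (2017) solve this change of measure by choosing non-negative weights that minimize the $L_2$–norm between the two empirical distribution functions. They prove that the distance tends to zero and solve the problem in closed form for $d=1$, where the non-negativity constraints play no role. They identify sparse solutions as a direction for future work. Sparsity matters because the cost of a gradient is proportional to the number of nonzero weights, and the model is needed only where the weight is nonzero.

Related programs are kernel mean matching (Huang et al. 2007) and energy balancing (Huling and Mak 2024). For kernel criteria, Bach (2017) bounds the error of signed weights, and Hayakawa et al. (2022) and Hayakawa (2026) that of non-negative weights. The closest result on accuracy is by Neumayer et al. (2026). For an exactly known uniform target, they construct positive weights on random points with error $O(n^{-1}(\log n)^d)$ in the periodic analogue of the present norm. These are upper bounds and do not describe the optimizer. For a Wasserstein criterion, the optimizer is nearest-neighbor matching and uses at most $m$ samples (Reygner and Touboul 2020, Lang et al. 2026). We know of no earlier description of the active set for the $L_2$ criterion with $d\ge2$.

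This work treats $d\ge2$ and positive Hölder continuous densities on the cube. When $n/m$ has a positive finite limit, Theorem 1 gives the exact asymptotic number of nonzero weights, their distribution, and the optimal distance. Theorem 2 shows that raising $n$ from $m$ to $m^d$ improves the distance by no power of $m$, and that a new regime begins there. Together they show that the effective sample size is not monotone in $n$. It exceeds any fixed multiple of $m$ when $n/m$ is a large constant, but is $O(m)$ once $n\ge m^{d+c}$.

Our approach uses the cavity, or leave-one-out, method. Scalar equations like ours, and sparsity laws of the form $m\log(n/m)$, are familiar for high-dimensional random designs (Gardner 1988, Donoho and Tanner 2005, El Karoui et al. 2013). Universality theorems for such designs assume approximately Gaussian projections (Montanari and Saeed 2022). Here the dimension is fixed, and Gaussian behavior must be derived from an $L_4$ inequality for hyperbolic crosses. We also adapt the freezing idea of Lovett and Meka (2015) and the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013).

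Section 2 sets notation. Section 3 gives the dual formulation and three estimates, and Section 4 solves a periodic model problem. Section 5 states and proves the theorems. Section 6 applies them to estimation, and Section 7 concludes.

## 2 Problem Statement

Throughout, $d\ge2$, and $\mu,\nu$ have strictly positive Hölder continuous densities $p,q$ on $[0,1]^d$. Put $h=q/p$. Let $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_m\sim\nu$ be independent, with empirical measures $\mu_n$ and $\nu_m$. Write $\mu_w=n^{-1}\sum_iw_i\delta_{x_i}$, $F_\rho(t)=\rho([0,t])$ and $\rho(f)=\int f\,d\rho$. The optimization statement is

$$D=\min\Big\{\|F_{\mu_w}-F_{\nu_m}\|_{L_2([0,1]^d)}:\ w_i\ge0,\ \sum_iw_i=n\Big\}.\tag{1}$$

Its solution $\hat w$ is almost surely unique. The number of samples used and the effective sample size are

$$S=\#\{i:\hat w_i>0\},\qquad n_{\rm eff}=n^2\Big/\sum_i\hat w_i^2 .$$

Let $Z$ be standard normal with distribution function $\Phi$. For $\tau>0$, let $a_\tau$ solve

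$$\mathbb E(a+Z)_+^2+\tau\big(\mathbb E(a+Z)_+\big)^2=2\Phi(a).\tag{2}$$

The root is unique, since each term on the left, divided by $\Phi(a)$, increases from $0$ to $\infty$. Put

$$b_\tau=1/\mathbb E(a_\tau+Z)_+,\qquad W_\tau=b_\tau(a_\tau+Z)_+ .$$

We write $L=(\log n)^{d-1}$, $N=\pi^d(d-1)!\,n/L$ and $|v|_n^2=n^{-1}\sum_i v_i^2$. The symbol $\lesssim$ hides constants independent of $n$ and $m$, and "whp" means with probability tending to one. Until Section 5.2 we assume $n/m\to\alpha\in(0,\infty)$.

We use the following published results.

- **Contraction** (Ledoux and Talagrand 1991). For i.i.d. points, independent signs $\epsilon_i$, and 1-Lipschitz $F$ with $F(0)=0$, we have $\mathbb E\sup_f|\sum_i[F(f(x_i))-\mathbb EF(f(x_i))]|\le4\mathbb E\sup_f|\sum_i\epsilon_if(x_i)|$.
- **Mecke and Poincaré formulas** (Last and Penrose 2017). For a Poisson process $\eta$, with integrals taken against its intensity, $\mathbb E\sum_{y\in\eta}F(y,\eta)=\int\mathbb EF(y,\eta+\delta_y)$ and $\operatorname{Var}F\le\int\mathbb E|F(\eta+\delta_y)-F(\eta)|^2$.
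- **Marton's inequality** (Marton 1986). A law on $n$-tuples with relative entropy $H$ from a product law can be coupled to it so that at most $\sqrt{nH/2}$ coordinates differ on average.
- **Stein's lemma** (Chen et al. 2011). If $|\mathbb E[UF(U)-F'(U)]|\le t$ whenever $|F|,|F'|,|F''|\le2$, then $U$ is within Wasserstein distance $t$ of $Z$.

## 3 Dual Formulation

This section describes the dual of (1), bounds sampling errors over the dual class, and shows that the objective controls the weights.

### 3.1 Karush Kuhn Tucker Conditions

Let $Iv(x)=\int_{[x,1]}v$. Let $\mathcal H$ consist of the functions $f=c+NIv$, with seminorm $\|f\|_{\mathcal H}=\|v\|_2$. A smooth function that is constant on the faces $\{t_l=1\}$ belongs to $\mathcal H$, with $\|f\|_{\mathcal H}=N^{-1}\|\partial_1\cdots\partial_df\|_2$. Put $\|\rho\|=N\|F_\rho\|_2$. Then $\sup\{\rho(f):\|f\|_{\mathcal H}\le1\}$ equals $\|\rho\|$ if $\rho$ has total mass zero, and is infinite otherwise.

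Let $\hat\rho=\nu_m-\mu_{\hat w}$. The KKT conditions give a function $\hat f=c+N^2IF_{\hat\rho}$ with

$$\hat f(x_i)\le0,\qquad \hat w_i\hat f(x_i)=0,\qquad\langle\hat f,f\rangle_{\mathcal H}=\hat\rho(f)\quad(f\in\mathcal H).\tag{3}$$

### 3.2 Sampling Estimates

A *sampling measure* $\lambda$ is $n^{-1}$ times the counting measure of i.i.d. points with a bounded density. Their number is either deterministic and $O(n)$, or Poisson with mean $O(n)$. We write the proofs for the first case. The second follows by conditioning on the number of points, which is within $n^{2/3}$ of its mean except with probability $O(e^{-cn^{1/3}})$.

**Lemma 1** *Let $\mathbf k_i$ be $O(n)$ i.i.d. vectors with $|\mathbf k_i|^2\le K$ and $n\mathbb E\langle\mathbf k_i,z\rangle^2\le K|z|^2$ for all $z$. There is a random variable $\Xi$ with $\mathbb E\Xi^2\lesssim1$ such that, whenever all $|v_i|\le1$,*
$$\Big|\sum_iv_i\mathbf k_i\Big|\le\Xi\sqrt{Kn}\,\Big(n^{-1}\sum_i|v_i|\Big)^{1/5}.$$

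*Proof* Take $K=1$, and let $\Omega$ be the supremum of the left side under $\sum|v_i|\le tn$. The diagonal terms of its square total at most $tn$. The other terms equal four times the average, over subsets $J$, of
$$\sum_{i\in J}v_i\langle\mathbf k_i,z\rangle,\qquad z=\sum_{j\notin J}v_j\mathbf k_j .$$
This sum is at most $tnR+\sum_{i\in J}(|\langle\mathbf k_i,z\rangle|-R)_+$ for any $R>0$. Condition on the vectors outside $J$. For fixed $z$ the last sum has mean $\lesssim|z|^2/R$. By contraction and Cauchy–Schwarz, its uniform deviation has expectation at most
$$4\sqrt{tn}\ \mathbb E\Big(\sum_{j\notin J}\Big\langle\mathbf k_j,\sum_{i\in J}\epsilon_i\mathbf k_i\Big\rangle^2\Big)^{1/2}\lesssim n\sqrt t .$$
A large constant $R$ gives $\mathbb E\Omega^2\lesssim n\sqrt t$. Let $\Xi^2$ be a constant times the sum of $\Omega^2/(nt^{2/5})$ over dyadic $t\lesssim1$. □

Order the tensor cosine basis $e_1=1,e_2,\dots$ by the product of $1+\xi_l^2$ over its frequencies $\xi_l$. With $\varpi_k=N(\log2k)^{d-1}/k$, one has $\sum_{k\ge2}\varpi_k^{-2}\langle f,e_k\rangle^2\lesssim\|f\|_{\mathcal H}^2$ (Dũng et al. 2018). For $j\le n$,

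$$\sup_{k>j}\varpi_k\lesssim n/j,\qquad\sum_{k>j}\varpi_k^2\lesssim n^2/j.\tag{4}$$

Let $V_j=\operatorname{span}(e_1,\dots,e_j)$. Let $P_\varepsilon$ project onto $V_j$, where $j$ is the largest power of two not exceeding $\varepsilon n$. Put $\mathcal B=\{f:\|f\|_{\mathcal H}\le1,\ \|f\|_1\le1\}$.

**Lemma 2** *Let $\lambda$ be a sampling measure, $1/L\le\varepsilon\le1$ and $P=P_\varepsilon$.*

*(a) We have $\|f-Pf\|_2\lesssim\varepsilon^{-1}\|f\|_{\mathcal H}$. There is $\Xi$ with $\mathbb E\Xi^2\lesssim1$ such that every signed measure $\sigma$ with $|\sigma|\le\lambda$ satisfies*
$$|\sigma(f-Pf)|\le\Xi\,\varepsilon^{-1}\|\sigma\|_{TV}^{1/5}\|f\|_{\mathcal H}\qquad(f\in\mathcal H).$$

*(b) For 1-Lipschitz $F$ with $F(0)=0$, we have $\mathbb E\sup_{f\in\mathcal B}|(\lambda-\mathbb E\lambda)(F(Pf))|\lesssim\varepsilon^{1/8}$.*

*Proof* Part (a) follows from (4) and Lemma 1, applied to $\mathbf k(x)=n^{-1/2}(\varpi_ke_k(x))_{k>j}$.

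For (b), contraction reduces the claim to $n^{-1}\sum_i\epsilon_iPf(x_i)$. The constant term contributes $O(n^{-1/2})$. For dyadic $2\le j\le\varepsilon n$, put $t=j/n$ and
$$\phi_i=\sum_{j/2<k\le j}e_k(x_i)e_k,\qquad g_0=n^{-1}\sum_i\epsilon_i\phi_i .$$
We construct $g\perp V_{j/2}$ with $\|g\|_\infty\lesssim t^{1/8}$ and $\mathbb E\|g-g_0\|_2^2\lesssim t^{5/2}$. By (4), this gives $\mathbb E\sup_{\mathcal B}|\langle g_0,f\rangle|\lesssim t^{1/8}+t^{1/4}$. Summing over $j$ then proves (b).

Start from $g=0$ and process the points in order. Let $A=\{|g|>t^{1/8}\}$, and let $M_A$ be multiplication by $1_A$ compressed to $V_j$. Its trace is $O(j|A|)$. Let $U$ be the intersection of $V_j\ominus V_{j/2}$ with the spectral subspace of $M_A$ for $[0,\frac12]$. The codimension of $U$ in $V_j\ominus V_{j/2}$ is $O(j|A|)$. Add $\epsilon_i1_{A^c}\phi_i'/n$ to $g$, where $\phi_i'=(1-M_A)^{-1}P_U\phi_i$.

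The projection of $1_{A^c}\phi_i'$ onto $V_j$ is $P_U\phi_i$, so $g$ stays orthogonal to $V_{j/2}$. Also $\|\phi_i'\|_\infty\lesssim j$, which gives the bound on $\|g\|_\infty$. The covariance of $\phi_i$ is bounded, so conditionally on the past $\mathbb E\phi_i'(x)^2\lesssim j$ for each $x$.

Thus $g(x)$ is a martingale whose increments and total conditional variance are $O(t)$. Hence $\mathbb Eg(x)^4\lesssim t^2$ and $\mathbb E|A|\lesssim t^{3/2}$. Finally,
$$1_{A^c}\phi_i'-\phi_i=-1_A\phi_i'+M_A\phi_i'-(1-P_U)\phi_i$$
has conditional mean square norm $O(j|A|)$. Orthogonality of the increments gives $\mathbb E\|g-g_0\|_2^2\lesssim t^{5/2}$. □

By homogeneity, for $F(s)=s$, $s_+$ or $|s|$, there is $\Xi$ with $\mathbb E\Xi\lesssim1$ such that

$$|(\lambda-\mathbb E\lambda)(F(f))|\le\Xi\big(\varepsilon^{1/8}\|f\|_1+\varepsilon^{-1}\|f\|_{\mathcal H}\big)\qquad(f\in\mathcal H).\tag{5}$$

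### 3.3 Stability of the Weights

Fix a smooth $\zeta$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $f_0(x)=\zeta(n^{2/3}\prod_l(1-x_l))$. Its support has volume $O(n^{-2/3}L)$, and its mixed first derivatives are $O(n^{2/3})$. Hence $\|f_0\|_{\mathcal H}\lesssim n^{-2/3}L^{3/2}$.

**Lemma 3** *Fix $0<c<1$. Whp, every $v$ with $\sum v_i=0$ and $\min v_i\ge-L$ satisfies $|v|_n^2\lesssim L^c\|\mu_v\|^2+1/L$.*

*Proof* Put $\varepsilon=L^{-c}$. Choose smooth compactly supported functions $\phi,\phi^+$ on $\mathbb R$ with $\int\phi=0$, $\phi=1$ on $[0,1]$, $\phi^+\ge|\phi|$, and $\phi^+\ge1$ on the support of $\phi$. Let $\phi_R,\phi_R^+$ be their tensor products adapted to dyadic boxes $R\subset[0,1]^d$ of one volume $\asymp\varepsilon L/n$. Keep the boxes for which $\phi_R^+$ vanishes near the faces $\{t_l=1\}$.

Put $\mathbf k(x)=C_0L^{-1/2}(\phi_R(x))_R$ and $\mathbf k_i=\mathbf k(x_i)$, so $|\mathbf k|\lesssim1$. Call $x$ *central* if $\prod(1-x_l)\ge n^{-2/3}$. A central point lies in $\gtrsim L$ of the boxes, so $|\mathbf k(x)|\ge1$ for a suitable constant $C_0$.

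Normalized dyadic dilates and translates of a smooth compactly supported function with integral zero form a Bessel system, as do their tensor products. Applying this to $\phi$, $\phi'$ and $(\phi^+)'$ gives

$$n\mathbb E\langle\mathbf k_i,z\rangle^2\lesssim\varepsilon|z|^2,\qquad\frac nL\sum_R\big(\mu_v(\phi_R)^2+\mu_v(\phi_R^+)^2\big)\lesssim\varepsilon^{-1}\|\mu_v\|^2.\tag{6}$$

Suppose $\prod|x_l-x_l'|\asymp2^{-t}\varepsilon L/n$ with $t\ge-O(1)$. Then $|\langle\mathbf k(x),\mathbf k(x')\rangle|\lesssim(1+|t|)^{d-1}/L$, and for larger products the inner product vanishes. Summing over $t$ gives, for each fixed integer $r\ge1$,

$$n\mathbb E\langle\mathbf k(x),\mathbf k_i\rangle^{2r}\lesssim\varepsilon L^{2-2r}\le\varepsilon^r.\tag{7}$$

*A well-conditioned subset.* Process the points in order, with barrier $z_i=\frac12-\frac i{4n}$. Let $K$ have the accepted vectors as rows, and put $T(z)=K^\top(KK^\top-z)^{-1}K$. At step $i$ let $T=T(z_i)$. Accept $x_i$ if it is central and $\langle\mathbf k_i,T\mathbf k_i\rangle\le\frac14$. The Schur complement is then at least $\frac14$, so $KK^\top>z_i$ is preserved.

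Fix $x$ and follow $Y=\langle\mathbf k(x),T\mathbf k(x)\rangle$. Let $\Pi$ project onto the range of $T$, and put $Q=|(T-\Pi)\mathbf k(x)|^2$. Comparing eigenvalues shows that lowering the barrier has reduced $Y$ by at least $Q/(4n)$. Acceptance raises $Y$ by at most
$$4\langle\mathbf k_i,(1-T)\mathbf k(x)\rangle^2\le8\langle\mathbf k_i,\mathbf k(x)\rangle^2+2Y .$$
By (6), this jump has conditional mean $\lesssim\varepsilon(1+Q)/n$. Separate the jumps below and above $4Y$, and use (7) for the latter. The conditional mean increase of $Y^r$ is then
$$\lesssim\big(\varepsilon(1+Q)Y^{r-1}+\varepsilon^r\big)/n .$$
For large $n$, lowering the barrier cancels the term containing $Q$. Since $\varepsilon Y^{r-1}\le\varepsilon^r+Y^r$, Gronwall's inequality gives $\mathbb EY^r\lesssim\varepsilon^r$. So a fraction $O(\varepsilon^r)$ of the central points is rejected, for every fixed $r$.

*The other points.* We bound both $n^{-1}\sum v_i^2$ and $n^{-1}|\sum v_i\mathbf k_i|^2$ over three groups.

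1. *Non-central points.* Whp the support of $f_0$ contains at most $n^{1/3}L^2$ points. Testing $\mu_v$ against $f_0$ and using $v_i\ge-L$ gives $\sum|v_i|\lesssim n^{1/3}L^3(1+\|\mu_v\|)$ over this group. Both quantities are therefore $O(n^{-1/4}(1+\|\mu_v\|^2))$.

2. *Central points with $v_i>L^4$.* Whp every support of a $\phi_R^+$ contains at most $L^2$ points. If $\phi_R$ is nonzero at a point of this group, then $n\mu_v(\phi_R^+)\ge\frac12\sum v_i|\phi_R(x_i)|$, with the sum over the group. By (6), both quantities are $O(\varepsilon^{-1}\|\mu_v\|^2)$.

3. *Remaining rejected points.* Here $|v_i|\le L^4$. By Lemma 1, both quantities are $O(1/L)$ whp when $r$ is large.

On the points that remain, $\sum v_i^2\le4|\sum v_i\mathbf k_i|^2$. The triangle inequality and (6) complete the proof. □

## 4 Solving a Periodic Optimization Statement

This section solves a smoothed, band-limited version of (1) on the unit torus.

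Let $B=L^\beta$. Let $1/\delta$, $1/\varepsilon$, $T$, $\Lambda$ and an integer $M$ be successive powers of $B$, each exponent being fixed and large compared with the preceding one. The number $\beta>0$ is chosen last and may be taken arbitrarily small. Thus $M$ is as small a power of $L$ as we need. Write

- $X\prec Y$ if $|X|\le\Lambda^CY$;
- $X\approx Y$ if $\mathbb E|X-Y|^2\le\Lambda^CL^{-c}$.

Here $c,C>0$ do not depend on the exponents just chosen.

Let $n/L\le\varrho\le n$, and let $\tau$ lie in a compact subset of $(0,\infty)$. Take independent Poisson processes of proposal points, with intensity $\varrho$, and target points, with intensity $\varrho/\tau$. For $\xi\in(\mathbb Z\setminus\{0\})^d$, put
$$s_\xi=\frac n{N\varrho}\prod_l|2\pi\xi_l|,\qquad\Gamma=\{\xi:\Lambda^{-1}\le s_\xi\le\Lambda,\ \min_l|\xi_l|>L\}.$$
The number of $\xi\in\mathbb N^d$ with product at most $t$ is $t(\log t)^{d-1}(1+O(1/\log t))/(d-1)!$. Hence, for $\Lambda^{-1}\le s\le\Lambda$,

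$$\varrho^{-1}\#\{\xi\in\Gamma:s_\xi\le s\}\approx s-\Lambda^{-1}.\tag{8}$$

Let $\mathcal V$ be the real trigonometric polynomials with frequencies in $\Gamma$, with $L_2$ norm $|\cdot|$. Let $\Pi$ project onto $\mathcal V$, and let $G$ be the multiplier $s_\xi^{-2}$ on $\mathcal V$. Define $\mathbf k(x)\in\mathcal V$ by $\langle\mathbf k(x),f\rangle=\varrho^{-1/2}f(x)$. Tensorizing the embedding $H^{1/4}\subset L_4$ of the circle gives the last of the following relations:

$$|\mathbf k(x)|\prec1,\qquad\varrho\int\mathbf k\mathbf k^\top=1,\qquad\varrho\int\langle\mathbf k(x),f\rangle^4dx\prec|f|^4/L.\tag{9}$$

For target points put $\psi_i(s)=-\tau s$. For proposal points put
$$\psi_i(s)=\psi(s)=\tfrac B2\Big(s+\theta+\sqrt{(s+\theta)^2+B^{-4}}\Big).$$
Let $z\in\mathcal V$ minimize $\frac12\langle z,G^{-1}z\rangle+\sum_i\psi_i(\langle\mathbf k_i,z\rangle)$, summed over both types. Define
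$$u(x)=\langle\mathbf k(x),z\rangle,\qquad W_i=\psi_i'(u(x_i)),\qquad\mathcal E=\varrho^{-1}\langle z,G^{-1}z\rangle .$$
Then $z=-G\sum_iW_i\mathbf k_i$, so $\mathcal E=-\varrho^{-1}\sum_iW_iu(x_i)$. At proposal points,

$$0<W_i<B,\qquad u(x_i)+\theta=\varphi'(W_i),\qquad\varphi(W)=-B^{-2}\sqrt{W(B-W)}.\tag{10}$$

Note that $|\varphi|\le1/B$ and $\varphi''\ge2B^{-3}$. By continuity, we can choose $\theta$ so that the proposal weights have expected sum $\varrho$. A superscript $+$ will refer to the problem with one point added at a uniform location $y$, and $W^+$ is the weight of that point.

**Proposition 1** *The following hold uniformly in $\tau$ and $\varrho$ as $n\to\infty$. For an added proposal point, $(W^+,u^+(y)+\theta)$ approaches*
$$\Big(W_\tau,\ \frac{\pi^2b_\tau}{4\Phi(a_\tau)}\min\{a_\tau+Z,0\}\Big)$$
*in the quadratic Wasserstein distance. Moreover,*
$$\mathbb E\mathcal E-\tfrac{\pi^2}4b_\tau^2\to0,\qquad\mathbb E\mathcal E^2\prec1,\qquad|\theta|+\mathbb Eu(0)^2\lesssim1,\qquad\mathbb E(u^+(y)+\theta)_+^2\lesssim B^{-2}.$$

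*Proof* We use $|\psi'''|+|\psi''''|\prec\psi''\prec1$, and $\psi''(s)\prec\psi''(s')$ when $|s-s'|\prec1$. These bounds are uniform in $\theta$. Below, $x$ is uniform and independent of everything else. In the Mecke and Poincaré formulas, the two types of added point have weights $1$ and $1/\tau$.

*Step 1: Adding a point.* Put
$$c_j=\psi_j''(u(x_j)),\quad H=G^{-1}+\sum_jc_j\mathbf k_j\mathbf k_j^\top,\quad R=H^{-1},\quad\chi(y)=\langle\mathbf k(y),R\mathbf k(y)\rangle .$$
Let $w$ solve $w=\psi_y'(u(y)-w\chi(y))$, and write

$$z^+=z-wR\mathbf k(y)+e.\tag{11}$$

Strong convexity gives $|z^+-z|\prec1$. Stationarity gives $\mathbb Ez=0$. Poincaré's inequality then gives $\mathbb Eu(0)^2\prec1$ and $\mathbb E\mathcal E^2\prec1$.

Put $\delta_j=-w\langle\mathbf k_j,R\mathbf k(y)\rangle$. Then $\sum c_j\delta_j^2\prec1$, and (9) gives $\mathbb E\sum\delta_j^4\prec1/L$. The gradient of the new objective at $z-wR\mathbf k(y)$ is $\sum_jr_j\mathbf k_j$, with $r_j\prec c_j\delta_j^2$. Between that point and $z^+$, the Hessian is at least $\Lambda^{-C}H$. Therefore
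$$\langle e,He\rangle\prec\sum c_j\delta_j^4\approx0 .$$

*Step 2: The response is deterministic.* Call $J$ a *multiplier* if it is a function of $G$ with norm $\prec1$. Put $\chi_J(x)=\langle\mathbf k(x),JR\mathbf k(x)\rangle$ and $\chi_J=\mathbb E\chi_J(x)$. We claim that $\chi_J(x)\approx\chi_J$.

For any numbers $t_j$, the operator $R^{1/2}(\sum t_jc_j\mathbf k_j\mathbf k_j^\top)R^{1/2}$ has norm at most $\max|t_j|$. Its squared Hilbert–Schmidt norm is $\prec\sum c_jt_j^2$. At proposal points, write $c_j^+=(1+t_j)c_j$. Then $\max|t_j|\approx0$ and $\sum c_jt_j^2\prec1$. Also,
$$c_jt_j-\psi'''(u(x_j))\delta_j\prec c_j\big(\delta_j^2+|\langle\mathbf k_j,e\rangle|\big).$$
Let $R_1$ be the inverse of $H+\sum t_jc_j\mathbf k_j\mathbf k_j^\top$. We have $\|R_1-R\|\approx0$. The resolvent identity shows that $R^+-R$ is the sum of three terms:

- a rank-one operator of norm $\prec1$;
- an operator of Hilbert–Schmidt norm $\approx0$;
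- the operator $-\sum_j\psi_j'''(u(x_j))\,\delta_jR\mathbf k_j\mathbf k_j^\top R$.

Apply Poincaré's inequality to $\chi_J(x)$ and average over $x$. The first two terms contribute $\approx0$, by (9). For the third, put $\gamma_j=\langle\mathbf k(x),JR\mathbf k_j\rangle\langle\mathbf k_j,R\mathbf k(x)\rangle$. Integrating over $y$ bounds its contribution by a factor $\prec1$ times
$$\mathbb E\Big|R\sum_j\psi_j'''(u(x_j))\gamma_j\mathbf k_j\Big|^2\prec\mathbb E\sum_j\gamma_j^2\prec1/L .$$
This proves the claim.

Let $\chi=\chi_1$, and let $W(s)$ solve $W=\psi'(s-\chi W)$. Its first three derivatives are $\prec1$. For an added proposal point,

$$W^+\approx w\approx W(u(y)),\qquad u^+(y)\approx u(y)-\chi W(u(y)).\tag{12}$$

Define
$$\kappa=\mathbb EW'(u(0)),\qquad r^2=\mathbb EW(u(0))^2+\tau,\qquad J_\kappa=(G^{-1}+\kappa)^{-1}.$$
Multiply $HR=1$ by $J$, take traces, and apply Mecke's formula. The Sherman–Morrison formula and $\|R_1-R\|\approx0$ give
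$$\psi''(u^+(y))\,\langle\mathbf k(y),R^+J\mathbf k(y)\rangle\approx W'(u(y))\,\chi_J .$$
Hence $\chi_{J(G^{-1}+\kappa)}\approx\varrho^{-1}\operatorname{tr}J$. In particular,

$$\chi\approx\varrho^{-1}\operatorname{tr}J_\kappa,\qquad\chi_{J_\kappa}\approx\varrho^{-1}\operatorname{tr}J_\kappa^2.\tag{13}$$

*Step 3: Functions of $u$ act as scalars on $\mathcal V$.* Let $F',F''\prec1$, and let $A$ be a convolution operator of norm $\prec1$. Poincaré's inequality, (9) and (11) give

$$\mathbb E\|A(F(u)-\mathbb EF(u))\|_2^2\prec\varrho^{-1}\mathbb E\|AF'(u)\Pi\|_{HS}^2+L^{-c}.\tag{14}$$

First let $A$ have kernel $\varrho\langle\mathbf k(\cdot),\mathbf k(0)\rangle^2$. By (9), $\|A\|\prec1$ and $\|A\|_{HS}^2\prec\varrho/L$. Also $\varrho^{-1}\|\Pi f\Pi\|_{HS}^2=\langle f,Af\rangle$ for every bounded function $f$. So (14) gives

$$\varrho^{-1}\mathbb E\|\Pi(F(u)-\mathbb EF(u))\Pi\|_{HS}^2\approx0\qquad\text{for }F=W'\text{ and }F=W^2.\tag{15}$$

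Next apply (14) with $A=\Pi$ and $F(s)=W(s)-\kappa s$. By (15),

$$\|\Pi W(u)-\kappa u\|_2\approx0.\tag{16}$$

*Step 4: The field is Gaussian.* The equation for $z$ can be written as
$$u(x)=\kappa J_\kappa u(x)-\sum_iW_i\langle\mathbf k_i,J_\kappa\mathbf k(x)\rangle .$$
Multiply by $F(u(x))$, where $F(0),F',F''\prec1$, and apply Mecke's formula. By (9) and (11),
$$F(u^+(x))=F(u(x))-wF'(u(x))\langle\mathbf k(x),R\mathbf k(y)\rangle+r',\qquad\varrho\,\mathbb Er'^2\approx0 .$$
The term $r'$ contributes $\approx0$, by Cauchy–Schwarz. The term $F(u(x))$ contributes $-\mathbb E[F(u)J_\kappa\Pi W(u)]$, since $\Pi$ annihilates the constant target weights. By (16), this cancels $\mathbb E[F(u)\kappa J_\kappa u]$. By (12), the middle term contributes
$$\mathbb E\big[F'(u(x))\,\langle J_\kappa\mathbf k(x),\Pi(W(u)^2+\tau)\Pi R\mathbf k(x)\rangle\big].$$
Using (15), Step 2 and (13), we obtain

$$\mathbb E[uF(u)]\approx\sigma^2\,\mathbb EF'(u),\qquad\sigma^2=r^2\varrho^{-1}\operatorname{tr}J_\kappa^2.\tag{17}$$

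Since $\sigma,1/\sigma\prec1$, Stein's lemma puts $u(0)$ within Wasserstein distance $\approx0$ of $\sigma Z$. Also $\mathbb Eu(0)^2\approx\sigma^2$.

*Step 5: The scalar equations.* By (8), (13) and the choice of $\theta$,
$$\chi\approx\int_{1/\Lambda}^\Lambda\frac{ds}{s^2+\kappa},\qquad\sigma^2\approx r^2\int_{1/\Lambda}^\Lambda\frac{ds}{(s^2+\kappa)^2},\qquad\mathbb EW(\sigma Z)\approx1 .$$
We first show that the parameters stay in a compact set. Since $W'=1/(\chi+\varphi''(W))$, we have $\kappa\chi\le1$. The first integral then forces $\kappa\le1$ and $\chi\ge1$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}W(\sigma Z)\le\sigma^2\kappa/\chi+o(1)\le(\tfrac12+o(1))\,r^2 ,$$
so $r$ is bounded. By the Paley–Zygmund and Markov inequalities, $W(\sigma Z)$ lies in a fixed interval $[\frac12,C]$ with probability bounded below. On that interval $\varphi''\to0$, so $\kappa\chi\gtrsim1$. As $\kappa\chi\le\pi\sqrt\kappa/2+o(1)$, it follows that $\kappa\gtrsim1$.

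Because $|\varphi|\le1/B$, we have $W(s)=\min\{(s+\theta)_+/\chi,B\}+O(B^{-1/2})$. The constraint on the mean then bounds $\theta$.

Consider any limit point, and put $a=\theta/\sigma$ and $b=\sigma/\chi$. Then $W(\sigma Z)=b(a+Z)_+$ has mean one, and
$$\chi=\frac\pi{2\sqrt\kappa},\qquad\sigma^2=\frac{r^2\chi}{2\kappa},\qquad\kappa=\frac{\mathbb E[ZW(\sigma Z)]}\sigma=\frac{\Phi(a)}\chi .$$
Thus $r^2=2\Phi(a)b^2$, which is (2), and $\chi=\pi^2/(4\Phi(a))$. With (12), this gives the limit law. Mecke's formula gives
$$\mathbb E\mathcal E\approx\chi r^2-\sigma^2\kappa,$$
and the right side has limit $\chi r^2/2=\pi^2b^2/4$.

Finally, $(u+\theta-\chi W(u))_+\le(|u|-cB)_+$, by (10). Use (17) with an odd $F$ such that $0\le F'\le1$, $F'=0$ on $|s|\le cB/2$ and $F'=1$ on $|s|\ge cB$. Chebyshev's inequality gives $\mathbb E(|u|-cB)_+^2\lesssim B^{-2}$. □

## 5 Convergence

This section treats comparable sample sizes first, and then much larger proposal samples.

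### 5.1 Comparable Sample Sizes

**Theorem 1** *Let $d\ge2$, let $p,q$ be positive Hölder continuous densities on $[0,1]^d$, and let $n/m\to\alpha\in(0,\infty)$. Put $\tau(x)=\alpha/h(x)$. Then, in probability,*

$$\frac Sn\to\int\Phi(a_\tau)\,d\mu,\qquad\frac{nD}{(\log n)^{d-1}}\to\frac{\big(\int h^2b_\tau^2\,dx\big)^{1/2}}{2\pi^{d-1}(d-1)!}.\tag{18}$$

*Moreover, for every continuous $\zeta$ with $|\zeta(x,w)|\lesssim1+w^2$,*

$$\frac1n\sum_i\zeta(x_i,\hat w_i)\to\int\mathbb E\,\zeta\big(x,h(x)W_{\tau(x)}\big)\,d\mu(x).\tag{19}$$

*Proof* Bounds stated whp follow from bounds in expectation by Markov's inequality. The gaps between the parameters of Section 4 absorb the loss.

*Step 1: Local problems.* Divide $[0,1]^d$ into $M^d$ congruent cubes $Q$. Put $p_Q=(1-n^{-1/4})\min_Qp$, define $q_Q$ likewise, and let $h_Q=q_Q/p_Q$. Let $\eta$ consist of Poisson proposal and target points with intensities $np_Q$ and $mq_Q$.

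Identify each $Q$ with the torus and solve the problem of Section 4 there, with $\varrho=np_QM^{-d}$ and $\tau=n/(mh_Q)$. Give the proposal points the weights $w^*=h_QW_i$. Let $\mu^*$ be $n^{-1}$ times their weighted counting measure, and $\nu^*$ be $m^{-1}$ times the counting measure of the targets. Both have mean density $q_Q$, so $\rho^*=\nu^*-\mu^*$ has mean zero. By Proposition 1,

$$\mathcal S:=M^{-d}\sum_Qh_Q^2\,\mathbb E\mathcal E_Q\to\frac{\pi^2}4\int h^2b_\tau^2\,dx.\tag{20}$$

The cubes are independent. So an average over cubes of variables with second moments $\prec1$ is within $1/\Lambda$ of its mean in $L_2$. We call this *averaging*.

Construct a copy $\eta^\circ$ of $\eta$ as follows. Take an initial segment of each sample, of Poisson length with mean $(1-n^{-1/4})$ times the sample size, and thin it. Extend the sample if necessary; whp this is not needed. The unused sample points form an independent Poisson process of intensity $O(nM^{-c})$, together with $O(n^{3/4})$ points whose positions are independent of $\eta^\circ$. Let $w^\circ$ be the weights $w^*(\eta^\circ)$, extended by zero.

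*Step 2: A dual certificate.* Using the solution for $\eta^\circ$, define
$$f^\circ=\frac{h_Q}{p_Q}\,(u_Q+\theta_Q)\,\omega_Q\quad\text{on }Q .$$
Here $0\le\omega_Q\le1$ is a smooth cutoff supported inside $Q$. It equals one except on a fraction $O(1/M)$ of $Q$, and its mixed first derivatives are $O(M^{2d})$. Whp,

$$\|f^\circ\|_{\mathcal H}\le\sqrt{\mathcal S}+\Lambda^{-1/2},\qquad(\nu_m-\mu_{w^\circ})(f^\circ)\ge\mathcal S-\Lambda^{-1/2},\tag{21}$$

$$\|f^\circ\|_1+|f^\circ|_n^2\le B,\qquad|f^\circ_+|_n^2\le1/B,\qquad\mu_{w^\circ}(f^\circ)\ge-C/B.\tag{22}$$

For the first bound in (21), the term in which all derivatives fall on $u_Q$ has squared norm at most $M^{-d}h_Q^2\mathcal E_Q$. The other terms are smaller by a factor $M^C/L$, because all frequencies exceed $L$. For the second, without the cutoff $\rho^*(f^\circ)$ is the average of $h_Q^2(\mathcal E_Q-\theta_Q\varrho^{-1}\sum W_i)$, whose mean is $\mathcal S$. The cutoff and the unused points change it by $\prec M^{-c}$ in mean. Averaging gives (21).

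The bounds (22) follow from Proposition 1 and $W\varphi'(W)\ge\varphi(W)\ge-1/B$.

Proposition 1 and averaging also prove (19) for $w^\circ$. Jointly with $w_i^\circ$, the values $f^\circ(x_i)$ have limiting empirical law equal to a positive function of $x$ times $\min\{a_\tau+Z,0\}$.

*Step 3: A coupling.* The weights $w^\circ$ do not match the low frequencies. We remove this defect by averaging over nearby configurations.

On intervals of length $1/M$, the one-dimensional operator $I$ splits as $I_{\rm per}+I_0$. Here $I_{\rm per}$ integrates the nonconstant Fourier modes of each interval, and $I_0$ has rank at most $2M$. On $Q$, the operator $NI_{\rm per}^{\otimes d}$ has multipliers of modulus $1/(p_Qs_\xi)$. Each other tensor product in the expansion of $I^{\otimes d}$ has $k$th singular value $O(M(\log2k)^{d-2}/k)$.

It follows that $f=c+NIv$ splits linearly as $f=g+f_U+r$, with the following properties.

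- The part $g$ comprises the modes in $\Gamma$ of $NI_{\rm per}^{\otimes d}v$. It satisfies $\rho^*(g)^2\le\|f\|_{\mathcal H}^2M^{-d}\sum_Qh_Q^2\mathcal E_Q$.
- The part $f_U$ lies in a fixed space of dimension $O(n/\Lambda)$. This space contains the constants, the other modes with $s_\xi\le\Lambda$, and the leading $n/\Lambda$ singular functions of each remaining tensor product.
- The map $v\mapsto r$ has norm $O(1/\Lambda)$ and squared Hilbert–Schmidt norm $O(n/\Lambda)$.

For any sampling measure, contraction and (5) give
$$\mathbb E\sup_{\mathcal B}\lambda(|r|)\lesssim\Lambda^{-1/2},\qquad\mathbb E\sup_{\mathcal B}\lambda(|f_U|)\lesssim\Lambda .$$
Consider the random functional $Y:f\mapsto\rho^*(f_U)$, normed by its supremum on $\mathcal B$. It has mean zero, $\mathbb E\|Y\|\lesssim B\Lambda$, and it lies in a space of dimension $O(n/\Lambda)$. Round it to a maximal $\Lambda^{-1}$-separated set, and call the result the *label* of $\eta$. The volume bound for separated sets and Jensen's inequality show that the label has entropy $O(n\Lambda^{-1}\log\Lambda)$. This remains true if we append any function of $\eta$ with at most $e^{n/\Lambda}$ values.

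Write $\eta$ as a superposition of $n$ i.i.d. Poisson processes. Apply Marton's inequality to its law given each label. This couples $\eta$ to $\eta^\circ$ so that the label of $\eta$ is independent of $\eta^\circ$ and of the samples. By Cauchy–Schwarz,

$$\mathbb E\,\#(\eta\,\triangle\,\eta^\circ)\lesssim n\Lambda^{-1/5}.\tag{23}$$

Let $\mathbb E^\circ$ denote expectation given $\eta^\circ$ and the samples. At proposal points of $\eta^\circ$, put $w'=\mathbb E^\circ w^*(\eta)$, where a point absent from $\eta$ has weight zero. Put $w'=0$ elsewhere. Let $\sigma$ be the conditional mean of the restriction of $\mu^*$ to $\eta\setminus\eta^\circ$. Whp,

$$\nu_m-\mu_{w'}=\mathbb E^\circ\rho^*+\sigma+(\nu_m-\mathbb E^\circ\nu^*).\tag{24}$$

Independence of the label gives $\|\mathbb E^\circ Y\|\le2/\Lambda$. For $\|f\|_{\mathcal H}\le1$, put $A=1+\|f\|_1$, so that $f/A\in\mathcal B$. Whp, for all such $f$,

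$$\mathbb E^\circ\rho^*(f)\le\sqrt{\mathcal S}+\Lambda^{-1/3}A.\tag{25}$$

*Step 4: Feasible weights.* Fix a constant $K\ge1$ that bounds $h$ and all $h_Q$. Apply (5) with $1/B$ in place of $\varepsilon$. Whp,

$$\nu_m(f)-2K\mu_n(f_+)\le-c\|f\|_1+B^2\|f\|_{\mathcal H}\qquad(f\in\mathcal H).\tag{26}$$

Let $P=P_\varepsilon$. Given $f$ with $\|f\|_{\mathcal H}\le1$, put
$$v^1_i=2K\delta\,1\{f(x_i)>0\},\qquad v_i^2=KB\,1\{Pf(x_i)>TA\}.$$
Whp $\mu_n(|Pf|)\le\varepsilon^{-2}A$ for all such $f$. So $v^2$ is supported on a fraction at most $\varepsilon^{-2}/T$ of the points. Hence $v=v^1+v^2$ lies in
$$\mathcal C=\Big\{v:0\le v_i\le2KB,\ \sum v_i\le3K\delta n\Big\}.$$

By Lemma 2(a) and (23), each of $\sigma$, $\mu_{v^2}$ and $\nu_m-\mathbb E^\circ\nu^*$ integrates $f-Pf$ to $O(\delta^2)$. Lemma 2(b) gives $|(\nu_m-\mathbb E^\circ\nu^*)(Pf)|\le\delta^2A$. Apply Lemma 2(b) also with $F(s)=(s-T)_+$, to the proposal points of both $\eta$ and the sample. Since $p_Q\le p$,
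$$\sigma(Pf)\le TA\|\sigma\|_{TV}+KB\,\mu_n((Pf-TA)_+)+B\varepsilon^{1/9}A\le\mu_{v^2}(Pf)+\delta^2A .$$
These bounds hold whp, simultaneously in $f$. With (24)–(26), they show that $w=(1-\delta)w'+v$ satisfies
$$(\nu_m-\mu_w)(f)\le\sqrt{\mathcal S}+C\delta^2A-c\delta\|f\|_1+\delta B^2\le\sqrt{\mathcal S}+\delta^{1/2}.$$
The left side is affine in $v$ and in $f$, and $\mathcal C$ is compact and convex. By the minimax theorem, one $v\in\mathcal C$ works for all $f$. Since $f$ may be any constant, the resulting $w$ has sum $n$. It is therefore feasible for (1), and

$$\|\nu_m-\mu_w\|\le\sqrt{\mathcal S}+\delta^{1/2},\qquad|w-w'|_n^2\lesssim\delta B,\qquad\max_iw_i\lesssim B.\tag{27}$$

*Step 5: Identification of $\hat w$.* By (21), (22) and (27),
$$\mu_{w'-w^\circ}(f^\circ)\ge-\delta^{1/3}.$$
Define $\Psi(w)=n^{-1}\sum_i(h_Q^2/p_Q)\varphi(w_i/h_Q)$. Jensen's inequality, (23) and averaging give $\Psi(w')\le\Psi(w^\circ)+\Lambda^{-1/7}$ whp. By (10) and the strong convexity of $\varphi$,
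$$\mu_{w'-w^\circ}(f^\circ)\le\Psi(w')-\Psi(w^\circ)-cB^{-3}|w'-w^\circ|_n^2+\Lambda^{-1}.$$
The last term accounts for the points where $\omega_Q<1$. Hence $|w'-w^\circ|_n\to0$, and $|w|_n\lesssim1$ whp.

Apply Lemma 3 to $\hat w-w$, with $L^c=B^{1/8}$. It gives $|\hat w|_n\lesssim B^{1/16}$. Then (21) and (22) yield
$$\hat\rho(f^\circ)\ge\mathcal S-C/B-|\hat w|_n\,|f_+^\circ|_n\ge\mathcal S-B^{-1/3}.$$
Combine this with (3), (21), (27) and the optimality of $\hat w$. We obtain

$$\big|\|\hat\rho\|^2-\mathcal S\big|+\|\mu_{\hat w-w}\|^2+\|\hat f-f^\circ\|_{\mathcal H}^2\lesssim B^{-1/3}.\tag{28}$$

Since $\|\hat\rho\|=ND$, (20) proves the limit for $D$. A second use of Lemma 3 gives $|\hat w-w|_n\to0$. Thus $|\hat w-w^\circ|_n\to0$, which proves (19).

*Step 6: Exact zeros.* The limit (19) gives the lower bound for $S$. It leaves open whether the small weights vanish exactly.

We first prove a uniform law. Fix $c>0$, and let $\mathcal Z$ be a deterministic family of functions bounded by one, with $\log\#\mathcal Z\le nL^{-c}$. Then

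$$\max_{\zeta\in\mathcal Z}|(\mu_{\hat w}-\nu)(\zeta)|\to0\quad\text{in probability}.\tag{29}$$

To see this, run Steps 1–5 with $\beta$ so small that $\Lambda\le L^c$. Append to the label a function $\zeta_\eta\in\mathcal Z$ that maximizes $|(\mu^*(\eta)-\mathbb E\mu^*)(\zeta)|$.

The weights $w^*(\eta)$ and $w^\circ$ have the same law, and their mean squares converge to a constant in mean. Since $|w'-w^\circ|_n\to0$, Fatou's lemma shows that the averaged conditional variance of $w^*(\eta)$ about $w'$ tends to zero. With (23), this gives $\|\mu^*(\eta)-\mu^*(\eta^\circ)\|_{TV}\to0$.

The label is independent of $\eta^\circ$, so averaging gives $(\mu^*(\eta^\circ)-\mathbb E\mu^*)(\zeta_\eta)\to0$. The maximum over $\mathcal Z$ therefore tends to zero for $\eta$, and hence also for $\eta^\circ$. Since $|\hat w-w^\circ|_n\to0$, this proves (29).

Return to the original $\beta$, and put $\Delta=\hat f-f^\circ$. By (3), $\nu_m(\hat f)\ge0$ and $\mu_n(\hat f_+)=0$. So (26) gives $\|\hat f\|_1\lesssim B^2$. With (28), whp $\Delta$ lies in the deterministic class
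$$\{f:\|f\|_{\mathcal H}\le B^{-1/7},\ \|f\|_1\le L\}.$$
By Lemma 2(a) with parameter $B^{-1/14}$, this class contains an $L_1$ net of precision $O(B^{-1/14})$ and log-cardinality $O(nB^{-1/14}\log L)$. Let $\Delta_0$ be a net point nearest to $\Delta$. By (5) with the same parameter, $\mu_n(|\Delta-\Delta_0|)\to0$.

Put $\zeta=\min\{|\Delta_0|,1\}$. Wherever $\hat w_i>0$, we have $\Delta(x_i)=-f^\circ(x_i)$. The joint limit law in Step 2 then gives $\mu_{\hat w}(\zeta)\to0$. By (29), $\nu(\zeta)\to0$, and so $\mu(\zeta)\to0$. Hoeffding's inequality and a union bound over the net give $\mu_n(\zeta)\to0$.

Thus $\hat f(x_i)-f^\circ(x_i)\to0$ in empirical measure. By the limit law of $f^\circ$, a fraction at least $\int(1-\Phi(a_\tau))\,d\mu-o(1)$ of the points have $\hat f(x_i)<0$. Their weights vanish, by (3). □

**Corollary 1** *Under the assumptions of Theorem 1, the limits in probability satisfy, as $\alpha\to\infty$,*
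$$\lim\frac Sm\sim4\log\alpha,\qquad\lim\frac{n_{\rm eff}}m\sim2\log\alpha,\qquad\lim\frac{mD}{(\log m)^{d-1}}\sim\frac1{4\pi^{d-1}(d-1)!\sqrt{2\log\alpha}} .$$

*Proof* As $a\to-\infty$, we have $\mathbb E(a+Z)_+\sim\Phi(a)/|a|$ and $\mathbb E(a+Z)_+^2\sim2\Phi(a)/a^2$. So (2) gives $\Phi(a_\tau)\sim2a_\tau^2/\tau$ and $a_\tau^2\sim2\log\tau$. Hence $b_\tau\sim\tau/(2|a_\tau|)$ and $\mathbb EW_\tau^2\sim\tau/(2\log\tau)$. Substitute these in (18) and (19). □

### 5.2 Abundant Proposal Samples

**Theorem 2** *Let $d\ge2$, let $p,q$ be positive Hölder continuous densities on $[0,1]^d$, and let $m\to\infty$.*

*(a) If $n\ge m^{d+c}$ for a fixed $c>0$, then $D\,(mn^{1/d})^{1/2}$ is bounded above and away from zero in probability. Also $n_{\rm eff}/m$ is bounded in probability.*

*(b) If $m\le n\le m^d$, then $\log D/\log m\to-1$ in probability.*

*Proof* For the upper bound in (a), move each target atom to its nearest proposal point. Given the proposal sample, the $m$ resulting errors are independent. Each has expected squared $L_2$–norm $O(n^{-1/d})$. Their common conditional mean is pointwise at most a constant times the covering radius, which is $O((\log n/n)^{1/d})$ whp. Its square is $o(n^{-1/d}/m)$. This proves the upper bound.

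For the other two claims, let $v=An^{-1/d}$ with $A>0$ fixed. Choose an integer $K$, depending only on $c$ and $d$, so that $mv^{1-(d-1)/K}\le1$ eventually.

For each pair $l<l'$ and each $0\le k\le K$, define a *shape* $s$ by $s_l=k/K$ and $s_{l'}=1-k/K$, with its other entries zero. Counting repetitions, there are $J=(K+1)\binom d2$ shapes. To each target $y$ and each shape, attach the box centered at $y$ with sides $\rho v^{s_l}$. On it place a smooth product bump with values in $[0,1]$, equal to one at $y$.

Let $f$ be the sum of these bumps over the targets at distance more than $\rho$ from the faces $\{t_l=1\}$. For a small constant $\rho$, we have $\nu_m(f)\ge J-\frac14$ whp. Each bump has mixed derivative $O(1/v)$ on a set of volume $O(v)$. Therefore

$$\mathbb E\|\partial_1\cdots\partial_df\|_2^2\lesssim m/v+m^2\lesssim m/v.\tag{30}$$

This bound uses only absolute values, so it survives the deletion of any targets.

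Call a proposal point together with $J$ of the boxes containing it a *cluster*. We claim that

$$\mathbb E\,\#\{\text{clusters}\}\lesssim nmv^d=A^dm.\tag{31}$$

Suppose one target contributes a nonempty set $\mathcal A$ of shapes, and put $t_l=\max_{s\in\mathcal A}s_l$. Its boxes all contain a given point with probability $O(v^{\sum t_l})$. Moreover,
$$\#\mathcal A\le\sum_{l<l'}\big(K(t_l+t_{l'}-1)_++1\big)\le\frac{Kd}2\Big(\sum_lt_l-1\Big)+\binom d2 .$$
The second inequality holds by convexity on $\{t\in[0,1]^d:\sum t_l\ge1\}$, whose extreme points are the nonzero 0–1 vectors.

For a cluster involving $k$ targets, the quantities $\sum_lt_l-1$ therefore add up to at least $(d-1)(1-(k-1)/K)$. The expected number of such clusters is
$$\lesssim nmv^d\big(mv^{1-(d-1)/K}\big)^{k-1}.$$
Summing over $k\le J$ proves (31).

First let $A$ be small, and delete from $f$ every target that occurs in a cluster. Then $f(x_i)\le J-1$ for all $i$. By (31), $\nu_m(f)\ge J-\frac12$ with probability $1-O(A^d)-o(1)$. On that event,
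$$\tfrac12\le\hat\rho(f)\le D\,\|\partial_1\cdots\partial_df\|_2 ,$$
and (30) gives the lower bound for $D$.

Now let $A$ be large and delete nothing. By (30) and the upper bound for $D$, $|\hat\rho(f)|$ is $O(A^{-1/2})$ in probability. So $\mu_{\hat w}((f-J+1)_+)\ge\frac12$ with probability close to one. A point lying in $j$ boxes has $(f-J+1)_+^2\lesssim\binom jJ$. By Cauchy–Schwarz,
$$n_{\rm eff}\le4\sum_i(f(x_i)-J+1)_+^2\lesssim\#\{\text{clusters}\}.$$
With (31), this completes (a).

For (b), note that $D$ cannot increase when proposal points are added. Theorem 1 with $n=m$ gives the upper bound. Part (a) with $n=\lceil m^{d+c}\rceil$ and $c$ arbitrarily small gives the lower bound. □

## 6 Applications

### 6.1 Equal Distributions and Sample Sizes

If $p=q$ and $n=m$, then $\tau=1$ and (2) gives $a_1\approx0.404$. Thus $S/n\to0.657$ and $n_{\rm eff}/n\to0.439$, rounded to three decimals. Even with no change of measure to perform, the optimizer discards about a third of the samples, in every dimension $d\ge2$.

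### 6.2 Importance Sampling with Noisy Outputs

Suppose the model returns $g(x_i)+\epsilon_i$. Given the samples, assume that the errors $\epsilon_i$ are independent and centered, with continuous variance function $s^2(x_i)$ and uniformly bounded third absolute moments. Consider the estimator $E_n=n^{-1}\sum_i\hat w_i(g(x_i)+\epsilon_i)$.

**Corollary 2** *Under the assumptions of Theorem 1, if $g\in C^d([0,1]^d)$, then $\sqrt m\,(E_n-\nu(g))$ converges in law to a centered normal variable with variance*
$$\operatorname{Var}_\nu(g)+\frac1\alpha\int s^2h^2\,\mathbb EW_\tau^2\,d\mu .$$

*Proof* With $f_0$ from Section 3.3, we have $\|g(1-f_0)\|_{\mathcal H}\lesssim n^{-2/3}L^{3/2}$. Also $|\hat\rho(gf_0)|\lesssim2\nu_m(f_0)-\hat\rho(f_0)$. Hence $\hat\rho(g)=o(n^{-1/2})$ in probability, and the noiseless part of $E_n$ behaves like $\nu_m(g)$. By (19), $\max_i\hat w_i^2/n\to0$ and $n^{-1}\sum\hat w_i^2s^2(x_i)$ converges. Apply Lyapunov's theorem to the noise, conditionally on the samples. □

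With the Radon-Nikodym weights, the noise term would be the same integral with $\mathbb EW_\tau^2$ replaced by one. That term decays like $1/\alpha$. For the optimal weights it is asymptotic to $\nu(s^2)/(2\log\alpha)$.

For constant $s>0$, the conditional noise variance is exactly $s^2/n_{\rm eff}$. By Corollary 1, it is an arbitrarily small multiple of $1/m$ when $n/m$ is a large constant. By Theorem 2, it is again at least of order $1/m$ when $n\ge m^{d+c}$. Supplying more proposal samples can therefore increase the noise in the estimate.

## 7 Conclusion

For $d\ge2$ and positive Hölder continuous densities on the cube, this paper determines the asymptotic size of the active set when the two sample sizes are comparable. It also locates, at $n=m^d$, the end of a long range in which further proposal samples barely improve the fit.

Several questions remain. Corollary 1 is an iterated limit, so the exact sizes of $S$ and $n_{\rm eff}$ are not determined when $n/m$ grows like a power of $m$. The proof of Theorem 1 gives errors that decay only logarithmically, and no claim is made about accuracy at moderate sample sizes. Densities that vanish, and integrands less smooth than those of Corollary 2, are not covered.
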